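# A Short Proof, and a Necessary Correction, of the Descent Theorem for Equality-Constrained MG/Opt

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nash's descent theorem for the multilevel algorithm MG/Opt concerns equality-constrained problems. It asserts that the coarse-level correction is a descent direction for an augmented Lagrangian when the penalty parameter is large, four error terms are small, and a curvature condition holds. I give a short proof that uses only the mean-value theorem and elementary linear algebra.

The proof works under Nash's hypotheses, including the differentiability that he uses implicitly. It covers every point except those where the constraint residual is nonzero and its downdate is zero. At such points the printed theorem can fail, even for a strictly convex quadratic program. No exception is needed if the constraint downdate is injective, or if the multipliers are held fixed in the merit function.

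## 1 Introduction

This note concerns MG/Opt, a multilevel method that uses a cheap coarse model, indexed by $H$, to compute search directions for a fine model

$$\min_{x_h} f_h(x_h) \quad\text{subject to}\quad a_h(x_h)=0. \tag{1}$$

The central result of Nash's analysis [8, Theorem 6] gives conditions under which these are descent directions for Fletcher's augmented Lagrangian [3]. Global convergence is argued separately in [8], from the convergence of the smoother, and is not discussed here.

The unconstrained method was introduced in [7]. Short descent proofs are known for convex coarse models, both without constraints ([11]; see [5, Lemma 2.4]) and for iterates that stay on a manifold [2, Proposition 3.3]. They do not treat infeasible iterates. For that setting I know of no argument other than Nash's. I have not been able to consult his later article [9], so all my comparisons and corrections refer to [8].

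Nash eliminates the constraint residual in favor of the step and expands the slope of the merit function into eight terms. He then invokes the Finsler–Debreu lemma on the definiteness of penalized Hessians. I substitute in the opposite direction. Up to small errors, the coefficient of the penalty parameter is then a negative multiple of $\|r\|^2$, where $r$ is the downdated residual. This settles the case $r\ne0$ at once, without curvature or coarse stationarity. At a feasible point the penalty drops out and curvature gives descent. The matrix lemma is never needed.

This way of isolating the penalty coefficient is familiar from sequential quadratic programming [1, 10]. The first-order matching identities, the error terms, and the mean-value step for the Lagrangian are taken from [8].

Section 2 contains the theorem and its proof, and Section 2.1 shows that the one excluded case must be excluded. Section 3 explains why the companion statement for inequalities does not follow.

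## 2 Equality Constraints

Let $I_h^H, J_h^H$ be the downdate matrices for variables and constraints, and let $I_H^h, J_H^h$ be the update matrices. Primes denote derivatives, and norms are Euclidean or induced. On each level the Lagrangian is $L=f+a^T\lambda$. Starting from the pre-smoothed pair $(\bar x_h,\bar\lambda_h)$, MG/Opt computes its search direction as follows.

- *Downdate:* Set $\bar x_H=I_h^H\bar x_h$, $\bar\lambda_H=J_h^H\bar\lambda_h$, and
$$\bar v_H=\nabla_xL_H(\bar x_H,\bar\lambda_H)-I_h^H\nabla_xL_h(\bar x_h,\bar\lambda_h),\qquad \bar s=a_H(\bar x_H)-J_h^Ha_h(\bar x_h).$$
- *Coarse solve:* Find an approximate solution $(x_H^+,\lambda_H^+)$ of the surrogate problem
$$\min_x\ f_H(x)-\bar v_H^Tx\quad\text{subject to}\quad a_s(x)\equiv a_H(x)-\bar s=0.$$
Its Lagrangian is denoted by $L_s$.
- *Update:* Set $e=x_H^+-\bar x_H$ and $e_h=I_H^he$.

The merit function, with penalty parameter $\rho\ge0$, is

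$$M_h=f_h+a_h^T\mu+\frac\rho2\|a_h\|^2,\qquad \mu=-\big(a_h'\,a_h'^{\,T}\big)^{-1}a_h'\,\nabla f_h .$$

The standing assumptions are those of [8], imposed on both levels.

- **Assumption B1**: The objective and constraints have gradients everywhere.
- **Assumption B2**: The iterates remain in a compact set.
- **Assumptions B3, B4**: On that set the objective is $C^2$ and the constraints are $C^1$.
- **Assumption B5**: On that set the constraint Jacobian has full row rank, with singular values at least $\sigma>0$.
- **Assumption B6**: $\bar\lambda_h=\mu(\bar x_h)$.
- **Assumption B7**: $(I_H^h)^T=C_II_h^H$ and $(J_H^h)^T=C_JJ_h^H$, where $C_I,C_J>0$.

Nash's statement and proof also use $\mu'(\bar x_h)$ and the Hessian of $L_H$ between $\bar x_H$ and $x_H^+$. I read B1–B7 as including that these derivatives exist and are continuous and bounded. This is automatic when the model functions are $C^2$.

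For $0\le t\le1$, write

$$x(t)=\bar x_H+te,\qquad A(t)=a_H'(x(t)),\qquad W(t)=\nabla^2_{xx}L_H(x(t),\bar\lambda_H).$$

Let $P$ be the orthogonal projection onto the null space of $A(0)$, and put

$$\bar a=a_h(\bar x_h),\qquad r=J_h^H\bar a,\qquad A_h=a_h'(\bar x_h),$$

$$b=[A_hI_H^h-J_H^hA(0)]^T\bar a,\qquad z=\nabla_xL_s(x_H^+,\lambda_H^+).$$

The hypotheses of [8, Theorem 6] can be expressed through two numbers:

$$\delta=\max\Big\{\|b\|,\ \sup_t\|A(t)-A(0)\|,\ \|z\|,\ \|a_s(x_H^+)\|\Big\},\qquad \kappa=\min_t\,(Pe)^TW(t)Pe .$$

Hypothesis (a) there says that $\rho$ is large. Hypotheses (b), (c), (d) and (f) say that $\delta$ is small, and (e) says that $\kappa>0$.

Below, *the data* means the transfer matrices and the bounds in the standing assumptions. Constants in $O(\cdot)$ depend only on the data, and not on the iterate or on $\rho$.

**Theorem 1** *Let B1–B7 hold, let $\kappa>0$, and suppose that either $r\neq0$ or $\bar a=0$. Then there are $\delta_0>0$ and $\rho_0$ such that*

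$$e_h^T\nabla M_h(\bar x_h)<0\qquad\text{whenever }\delta\le\delta_0\text{ and }\rho\ge\rho_0 .$$

*The thresholds depend only on the data and on a positive lower bound for $\|r\|$ in the first case, or for $\kappa$ in the second.*

**Proof.** Take $\delta\le1$. By B2–B6, the vectors $e$, $\bar a$, $\bar\lambda_h$, $\bar\lambda_H$ and $\bar v_H$ are $O(1)$. So is $\lambda_H^+$, by B5 and the identity $A(1)^T\lambda_H^+=z-\nabla f_H(x_H^+)+\bar v_H$.

Let $\varphi(t)=L_s(x(t),\bar\lambda_H)$. The definition of $\bar v_H$ and B7 give $e_h^T\nabla_xL_h(\bar x_h,\bar\lambda_h)=C_I\varphi'(0)$. Hence, by B6 and B7, the slope $e_h^T\nabla M_h(\bar x_h)$ equals $D_0+\rho D_1$, where

$$D_0=C_I\varphi'(0)+\bar a^T\mu'(\bar x_h)e_h,\qquad D_1=\bar a^TA_he_h=b^Te+C_J\,r^TA(0)e .$$

Since $a_s(\bar x_H)=r$, the mean-value inequality gives $\|a_s(x_H^+)-r-A(0)e\|\le\delta\|e\|$. Therefore

$$A(t)e=-r+O(\delta)\qquad(0\le t\le1), \tag{2}$$

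and so

$$D_1=-C_J\|r\|^2+O(\delta). \tag{3}$$

If $r\ne0$, then $D_1\le-\frac12C_J\|r\|^2$ for small $\delta$, while $D_0=O(1)$. This proves the first case.

Next, $\varphi'(0)=\varphi'(1)-\varphi''(\tau)$ for some $\tau\in(0,1)$. That is,

$$\varphi'(0)=z^Te+(\bar\lambda_H-\lambda_H^+)^TA(1)e-e^TW(\tau)e .$$

By (2), the first two terms are $O(\|r\|+\delta)$. So is $\|e-Pe\|$, which by B5 is at most $\|A(0)e\|/\sigma$. Replacing $e$ by $Pe$ in the last term therefore gives

$$\varphi'(0)\le-\kappa+O(\|r\|+\delta). \tag{4}$$

If $\bar a=0$, then $r=0$ and the slope is $C_I\varphi'(0)\le-C_I\kappa+O(\delta)$ for every $\rho$. This is negative for small $\delta$. □

The first case did not need hypotheses (d) or (e), and the second did not need (a). If $J_h^H$ is injective, for instance the identity, one of the two cases always occurs. With no constraints, the second case gives the unconstrained descent result [8, Theorem 4].

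The same estimates also give thresholds that are uniform as $r\to0$. For $\delta\le1$, (3) and (4) hold at every point. Since $r=O(\|\bar a\|)$, there is a constant $C$, depending only on the data, such that

$$e_h^T\nabla M_h(\bar x_h)\le-C_I\kappa+C\|\bar a\|-\rho C_J\|r\|^2+C(1+\rho)\delta. \tag{5}$$

Suppose that $\|\bar a\|\le\theta\|r\|$ and $\rho>0$. Maximizing $C\theta\|r\|-\rho C_J\|r\|^2$ over $\|r\|$ yields

$$e_h^T\nabla M_h(\bar x_h)\le-C_I\kappa+\frac{C^2\theta^2}{4C_J\rho}+C(1+\rho)\delta. \tag{6}$$

For $\kappa>0$, choosing first $\rho$ large and then $\delta$ small gives descent, with thresholds that depend only on $\kappa$, $\theta$ and the data. The condition $\|\bar a\|\le\theta\|r\|$ is the analogue for constraints of the test on the downdated gradient in [4, 11].

Finally, suppose that $\mu$ is replaced in the merit function by the fixed vector $\bar\lambda_h$. The term containing $\mu'$ disappears, so (5) holds with $\|r\|$ in place of $\|\bar a\|$. Then (6) holds at every point with $\theta=1$. For this merit function, Nash's hypotheses give descent with no excluded case.

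### 2.1 The Excluded Case

The statement in [8] also allows $\bar a\ne0$ with $r=0$. Its proof absorbs $\bar a^T\mu'(\bar x_h)e_h$ by increasing $\rho$ in the term $-\rho C_J\|A(0)e\|^2$. By (2), that term vanishes when $r=0$ and $\delta=0$. The following example shows that the conclusion itself can then fail.

Take the models

$$f_h(u,v,w)=\tfrac12\big[(u+w)^2+v^2+w^2\big],\qquad a_h=(v,w)^T,$$

$$f_H(u,v)=\tfrac12(u^2+v^2),\qquad a_H=v .$$

Let both downdates delete the last component, and let the updates be their transposes. Then $\mu=-(v,\,u+2w)^T$ and

$$M_h=\tfrac12u^2+\tfrac12(\rho-1)v^2+\tfrac12(\rho-2)w^2 .$$

Start at $\bar x_h=(-1,0,2)$ with $\bar\lambda_h=\mu(\bar x_h)=(0,-3)$ and no pre-smoothing, which [8] permits. Here $\bar a=(0,2)$, $r=0$, $\bar v_H=(-2,0)$ and $\bar s=0$. The surrogate problem has the exact solution $x_H^+=(-2,0)$, $\lambda_H^+=0$, so $e_h=(-1,0,0)$.

The constraints are linear and $A_hI_H^h=J_H^hA(0)$. Thus B1–B7 hold, $\delta=0$ and $\kappa=1$. Nevertheless,

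$$M_h(\bar x_h+\alpha e_h)-M_h(\bar x_h)=\alpha+\tfrac12\alpha^2$$

for every $\rho$. Since $\delta=0$, no interpretation of "sufficiently small" avoids this ascent. Scaling $\bar x_h$ moves the example arbitrarily close to the solution.

More generally, consider any problem and point with $\bar a\neq0$, $r=0$, $\delta=0$ and $\kappa>0$. Then $D_1=\bar a^TA_he_h=0$ by (3), and $e_h\ne0$ by (4). Add to $f_h$ the quadratic

$$-\beta\,(e_h^Td)(\bar a^TA_hd),\qquad d=x_h-\bar x_h .$$

This preserves $\nabla f_h(\bar x_h)$, and hence the surrogate problem, $e_h$, $\delta$ and $\kappa$. At $d=\alpha e_h$ it changes $\nabla f_h$ by $-\alpha\beta\|e_h\|^2A_h^T\bar a$. It therefore changes $\mu'(\bar x_h)e_h$ by $\beta\|e_h\|^2\bar a$, and the slope by $\beta\|e_h\|^2\|\bar a\|^2$. At every such point, then, the slope can be given either sign without disturbing Nash's hypotheses.

## 3 Inequality Constraints

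In [8, Theorem 7] the descent theorem is transferred to inequality constraints by means of squared slack variables. The error terms are analogous, and curvature is required only on the null space of the active constraints. The merit function equals the objective at feasible points. That statement fails for a separate reason: the step may leave an active constraint.

Take two identical levels, with identity transfer matrices, for the problem

$$\min\ u^2+v^3-5v^2+3v\quad\text{subject to}\quad -v\le0 .$$

The surrogate problem is the original one. Its global minimizer is $(0,3)$, with multiplier zero. From the point $(1,0)$ the step is $e=(-1,3)$, and all the error terms vanish. Also $Pe=(-1,0)$, so the projected curvature is $2$ along the whole segment.

The segment is feasible, so the slope of the merit function along it at $(1,0)$ is $(2,3)\cdot(-1,3)=7$ for every $\rho$. A descent theorem for inequalities therefore needs further hypotheses, and I do not claim one here.
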